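# SHARP SEPARATION THRESHOLDS AND BIAS RATES OF GLOBALLY OPTIMAL K-MEANS FOR MIXTURE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global minimizer of the K-means objective for a Mixture of Multivariate Linear Regressions (MMLR) generally differs from the true parameter, even with infinite data. We determine the worst case of this discrepancy, up to constants, for Gaussian predictors and noise and a known number $K$ of separated components. Let $D$ be the separation in noise units and $\rho$ the ratio of the largest to the smallest mixing weight. First, when the dimensions are unrestricted, the separation that guarantees a fitted matrix within $D/4$ of every true matrix has exact order $K\sqrt\rho$, for every weight vector. For equal weights, the previous guarantee required order $K^{5/2}$. Second, with $p\ge2$ predictors and $q$ responses held fixed, the exact order is $K^{1-1/(p+q-1)}\sqrt\rho$. Third, above the first threshold, the worst-case bias over all dimensions has exact order $\min\{(p_{\min}D)^{-1/2},(p_{\min}D)^{-1}\}$, where $p_{\min}$ is the smallest weight. The misclassification probability is then $O(K/D)$, which is optimal among all classifiers in the worst case for equal weights.

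## 1 INTRODUCTION

A mixture of regressions describes a population in which several latent groups follow different linear relations. A standard way to fit it is to assign each observation to its best-fitting regression and minimize the Within-Cluster Sum of Squares (WCSS) (Späth, 1979). Such estimators converge to minimizers of a population criterion (Pollard, 1981), and hard assignment makes those minimizers biased (Bryant & Williamson, 1978). The size of this bias limits what any optimization method for the WCSS can achieve.

Much is known for location mixtures. Qian et al. (2020) show that the true centers of a balanced mixture of balls are globally optimal at a separation of $6\sqrt K$ radii. Serov et al. (2026) show that the hard-assignment bias in a balanced Gaussian mixture decays exponentially in $D^2$. Regressions behave differently, because two regression functions can nearly agree on a fraction of order $1/D$ of the predictors. For one response, Kwon & Caramanis (2020) control this overlap and prove local convergence of EM when $D\gtrsim K\rho\log^2(K\rho)$. Ghosh et al. (2022) and Ghosh & Mazumdar (2024) study the K-means loss without a generative model and take its minimizer as the target.

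The closest work is Anonymous (n.d.), which minimizes the WCSS by annealed Gibbs sampling and compares the population minimizer with the truth. It bounds the error by order $K^2/\sqrt{p_{\min}}$ without separation. When the separation is at least of that order, it obtains bias $O(D^{-1/2}\log^{1/4}D)$ and misclassification probability $O(D^{-1}\log^{1/2}D)$. To our knowledge these are the best available bounds for this minimizer with general $K$, and no matching lower bounds are known.

We determine how far these guarantees can be improved in the same Gaussian model. The necessary and sufficient worst-case separation has order $K\sqrt\rho$. For fixed $p\ge2$ and $q$, the factor $K$ becomes $K^{1-1/d}$, where $d=p+q-1$ is the dimension of the set of rank-one matrices. For large $D$, the worst-case bias and misclassification probability both decay as $1/D$, without logarithms.

The lower bounds rest on a feature of regression: many distant components can predict a missing component well by taking turns as the predictor varies. The matrix that should represent the missing component is then more useful elsewhere. The upper bounds use an exchange argument in the style of local search (Arya et al., 2004; Kanungo et al., 2004). They also use a weighted form of the Laplace-transform small-ball estimate in Anonymous (n.d.).

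## 2 MODEL AND OBJECTIVE

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be row vectors with
$$Y=XB_U+\epsilon,\qquad X\sim N(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2I_q),\quad P(U=k)=p_k. \tag{1}$$
Here $X,\epsilon,U$ are independent. A *fit* $\theta=(\theta_1,\dots,\theta_K)$ is a list of $p\times q$ matrices, called *centers*. Its population WCSS, or *risk*, and its estimated label are
$$R(\theta)=\mathbb E\min_j|Y-X\theta_j|^2,\qquad \hat U=\arg\min_j|Y-X\theta_j|.$$

Our results concern the global minimizers of $R$. Suppose the empirical WCSS is minimized over a compact set that contains one of them. By the uniform law of large numbers, almost surely every limit point of the empirical minimizers is a global minimizer of $R$. Our upper and lower bounds on the estimation error therefore apply to the large-sample limit of the exact WCSS estimator.

## 3 MAIN RESULTS

### 3.1 NOTATIONS AND ASSUMPTIONS

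**Assumption 1 (Gaussian model).** Model (1) holds with known $K\ge2$, positive weights, $\sigma>0$ and $\Sigma\succ0$.

This assumption is in force throughout. We do not assume that the minimizer is unique. Both the upper and the lower bounds hold for every global minimizer.

We measure matrices by $\|B\|=\|\Sigma^{1/2}B\|_F/\sigma$. Multiplying an upper bound by $\sigma/\sqrt{\lambda_{\min}(\Sigma)}$ converts it to the Frobenius norm. After a change of variables we may take $\Sigma=I$ and $\sigma=1$, and we do so.

A mixture is *$D$-separated* if $\|B_j-B_k\|\ge D$ for all $j\ne k$. Write
$$\rho=\frac{p_{\max}}{p_{\min}},\qquad \operatorname{err}(\theta)=\max_k\min_j\|\theta_j-B_k\|,\qquad \psi(x)=\min\{x,\sqrt x\}.$$
A fit is *matched* if $\operatorname{err}(\theta)\le D/4$. It then has exactly one center within $D/4$ of each $B_k$, which we label $\theta_k$. Constants are positive and absolute unless stated otherwise.

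### 3.2 THEOREMS ABOUT THE SEPARATION THRESHOLD

We begin with a bound that needs no separation.

**Lemma 3.1.** *The risk has a global minimizer, and every global minimizer $\theta$ satisfies*
$$\min_j\|\theta_j-B_k\|\le CK\sqrt{\frac{\min\{q,\log(K+1)\}}{p_k}}\qquad\text{for all }k.$$

The next theorem locates the separation at which the minimizer must represent every component.

**Theorem 3.2.** *There are constants $a,A$ such that the following hold for every $K\ge2$ and every weight vector, with $D_*=K\sqrt\rho$.*

*(i) In any dimensions, if the mixture is $D$-separated and $D\ge AD_*$, every global minimizer is matched.*

*(ii) There is an $aD_*$-separated mixture with these weights, $p=K$ and $q=1$, for which every global minimizer has $\operatorname{err}(\theta)>aD_*/4$.*

Part (ii) also limits any improvement of Lemma 3.1. Give $K-1$ components a common weight $p_{\min}\le1/(2K)$. Then $D_*\ge K/\sqrt{2p_{\min}}$. For these weights, Lemma 3.1 is sharp when $q=1$, and sharp up to $\sqrt{\log K}$ as a bound uniform in $q$.

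The example in Theorem 3.2 uses many predictors. In fixed dimensions the exponent changes.

**Theorem 3.3.** *Fix $p\ge2$ and $q\ge1$. There are constants $a,A$, depending only on $p,q$, such that the following hold in these dimensions for every $K\ge2$ and every weight vector, with*
$$D_*=K^{1-\frac1{p+q-1}}\sqrt\rho .$$

*(i) If the mixture is $D$-separated and $D\ge AD_*$, every global minimizer is matched.*

*(ii) There is an $aD_*$-separated mixture with these weights for which every global minimizer has $\operatorname{err}(\theta)>aD_*/4$.*

Adding responses therefore raises the worst-case exponent. Two regressions overlap most when their difference has rank one, and more responses leave room for more separated rank-one differences.

### 3.3 THEOREMS ABOUT ESTIMATION ERROR AND CLASSIFICATION ACCURACY

**Theorem 3.4.** *There are constants $A,C$ such that, in any dimensions, if the mixture is $D$-separated and $D\ge AK\sqrt\rho$, every global minimizer satisfies*
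$$\|\theta_k-B_k\|\le C\left\{\frac KD+\psi\Big(\frac1{p_kD}\Big)\right\}\quad\text{for all }k,\qquad P(\hat U\ne U)\le\frac{CK}D.$$
*In particular, $\operatorname{err}(\theta)\le C\psi(1/(p_{\min}D))$.*

**Theorem 3.5.** *There are constants $A,c$ with the following properties.*

*(i) For every $K\ge2$, every weight vector and every $D\ge AK\sqrt\rho$, there is a $D$-separated mixture with $p=K$ and $q=2$ for which every global minimizer has $\operatorname{err}(\theta)\ge c\,\psi(1/(p_{\min}D))$.*

*(ii) For equal weights and $D\ge K$, there is a $D$-separated mixture on which every classifier errs with probability at least $cK/D$.*

Above the threshold, the exponent $-1/2$ of Anonymous (n.d.) is thus correct only until $D$ reaches order $1/p_{\min}$. After that, the correct exponent is $-1$.

Below the threshold, global optimization can discard a much better local solution.

**Corollary 3.6.** *If $\rho$ exceeds a sufficiently large constant, the mixture in Theorem 3.2(ii) can be chosen to have a local minimizer with error at most $C\rho^{1/4}$, although every global minimizer has error at least $cK\rho^{1/2}$.*

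## 4 DISCUSSION

For Gaussian MMLR, we have identified the worst-case separation threshold of the K-means objective and, in unrestricted dimensions, its bias above the threshold. These limits belong to the objective, so no cooling schedule that finds its global minimum can avoid them. Apart from Theorem 3.5(ii), they are not lower bounds for other estimators.

Two questions remain open. We do not know whether the factor $\min\{q,\log(K+1)\}$ in Lemma 3.1 is needed. We also have not determined the sharp dependence of the bias on $K$ when $p$ and $q$ are fixed.

## REFERENCES

Anonymous. Gibbs sampling with simulated annealing K-means for mixture regression. ICLR submission, n.d.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33, 2004.

P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65, 1978.

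A. Edelman and N. R. Rao. Random matrix theory. *Acta Numerica*, 14, 2005.

A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. arXiv:2406.01149, 2024.

A. Ghosh, A. Mazumdar, S. Pal, and R. Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.

T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, and A. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28, 2004.

J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. *AISTATS*, 2020. arXiv:1905.12106.

B. Matérn. *Spatial Variation*. 1960.

D. Pollard. Strong consistency of k-means clustering. *Annals of Statistics*, 9, 1981.

W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in k-means. arXiv:2002.06694, 2020.

V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

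H. Späth. Algorithm 39: Clusterwise linear regression. *Computing*, 22, 1979.

## A PROOFS OF THE RESULTS IN SECTION 3

### A.1 AUXILIARY LEMMAS

Write $X=(x_1,\dots,x_p)$. Let $e_i$ be the coordinate vectors, $E_{11}$ the matrix with a single 1 in position $(1,1)$, and $s_1\ge s_2\ge\cdots$ singular values. Put $\ell(\Delta)=|\epsilon-X\Delta|^2-|\epsilon|^2$, so that
$$R(\theta)=q+\sum_kp_k\,\mathbb E\min_j\ell(\theta_j-B_k). \tag{2}$$
Intermediate fits may have any number of centers. For $r\ge1$, define
$$h_r(\Gamma)=\prod_i\Big(1+\frac{s_i(\Gamma)^2}{32r^2}\Big)^{-1/2}\le\min\Big\{1,\frac{6r}{\|\Gamma\|}\Big\}.$$
This quantity is nondecreasing in $r$.

**Lemma A.1.** *Let $r\ge1$, $\|\Delta\|\le r$ and $\|W\|=1$. For every $\Gamma$:*

1. $P(\ell(\Gamma)\le\ell(\Delta)+r^2)\le Ch_r(\Gamma)$.
2. $\mathbb E(\ell(\Delta)-\ell(\Gamma))_+\le Cr^2h_r(\Gamma)$.
3. $\mathbb E\big[|\langle XW,\epsilon-X\Delta\rangle|+|\langle XW,\epsilon-X\Gamma\rangle|\,;\ \ell(\Gamma)\le\ell(\Delta)\big]\le Crh_r(\Gamma)$.

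*Proof.* Put $f=X\Delta$, $g=X\Gamma$ and $\nu=1/(8r^2)$. Given $X$, the exponential Markov inequality bounds the probability in part 1 by
$$\exp\{\tfrac18+\nu(|f|^2-|g|^2)+2\nu^2|f-g|^2\}\le2\exp\{\tfrac32\nu|f|^2-\tfrac12\nu|g|^2\}.$$
All three integrands are supported on this event. Without their indicators, their conditional $L^2$ norms are at most $2(1+|XW|)(1+|f|+|g|)^i$, with $i=0,2,1$ respectively. Also $1+|f|+|g|\le Cr\exp\{\nu(|f|^2+|g|^2)/16\}$. Conditional Cauchy–Schwarz therefore bounds the three quantities by
$$Cr^i\,\mathbb E\big[(1+|XW|)e^{\nu|f|^2}e^{-\nu|g|^2/8}\big].$$

The last factor has mean $h_r(\Gamma)$. Tilting by it makes $X$ a centered Gaussian with covariance at most $I$. Under that law, $\mathbb E|XW|^2\le1$ and $\mathbb Ee^{2\nu|f|^2}\le(1-4\nu\|\Delta\|^2)^{-1/2}\le\sqrt2$. A second use of Cauchy–Schwarz finishes the proof. □

Parts 2 and 1 give two rules that we use repeatedly.

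**Deletion rule.** If a center within $r\ge1$ of $B_k$ is retained, deleting centers $W_1,\dots,W_n$ raises the $k$th term of (2) by at most $Cp_kr^2\sum_ih_r(W_i-B_k)$.

**Insertion rule.** Adding the center $B_k$ lowers the risk by at least the left side of
$$p_k\,\mathbb E\big(\min_j\ell(\theta_j-B_k)\big)_+\ge p_kr^2\Big(1-C\sum_jh_r(\theta_j-B_k)\Big),\qquad r\ge1. \tag{3}$$

**Lemma A.2.** *Suppose $\Gamma_1,\dots,\Gamma_n$ have norms at least $D/4$ and pairwise distances at least $D/2$. For $1\le r\le D$,*
$$\sum_jh_r(\Gamma_j)\le\kappa(n)\,r/D.$$
*One may always take $\kappa(n)=24n$. If $d=p+q-1\ge2$, one may instead take $\kappa(n)=C_{p,q}n^{1-1/d}$, with $C_{p,q}\ge1$.*

*Proof.* The first choice is immediate. For the second, let constants depend on $p,q$, and set $V(\Gamma)=\prod_i\max\{1,s_i(\Gamma)/D\}$. Since $s_1(\Gamma_j)\ge cD$ and $r\le D$, we have $h_r(\Gamma_j)\le Cr/(DV(\Gamma_j))$.

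Rescale so that $D=1$. In singular-value coordinates, Lebesgue measure has density proportional to $\prod_is_i^{|p-q|}\prod_{i<j}(s_i^2-s_j^2)$ (see Edelman & Rao, 2005). This is at most $\prod_is_i^{d+1-2i}$. Integrating first over $s_1$ gives
$$\operatorname{vol}\{V\le y\}\le Cy^d\prod_{i=2}^{\min(p,q)}\int_0^\infty\frac{s^{d+1-2i}}{\max\{1,s\}^d}\,ds\le Cy^d.$$
The open balls of radius $1/4$ about the $\Gamma_j$ are disjoint, and $V$ varies by a bounded factor on each. So at most $Cy^d$ of the matrices have $V\le y$. The $j$th smallest value of $V$ is thus at least $cj^{1/d}$. Summing the reciprocals proves the claim. □

From now on, $\kappa=\kappa(K)$ is either of these choices, and $t=D/\kappa$. Let $\mathcal B_k$ be the closed ball of radius $D/4$ about $B_k$. A *best matched fit* minimizes $R$ over the compact set $\prod_k\mathcal B_k$.

**Lemma A.3.** *Let $M$ be a sufficiently large absolute constant. For a $D$-separated mixture, put*
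$$\lambda=p_{\min}t^2/M^8,\qquad r_k=\max\{M,\sqrt{\lambda/p_k}\}.$$
*Assume either (a) $t\ge M^5\rho^{1/2}$ and $\theta$ is a global minimizer, or (b) $t\ge M^5\rho^{1/3}$ and $\theta$ is a best matched fit. Then, after relabeling, $\|\theta_k-B_k\|\le r_k\le t/M^4$ for all $k$. Moreover, for every matrix $W$,*
$$\sum_{k:\,W\notin\mathcal B_k}p_kr_k^2\,h_{Mr_k}(W-B_k)\le2\lambda/M^3. \tag{4}$$

*Proof.* The bound $r_k\le t/M^4<D/4$ follows from the definitions. By Lemma A.2, the indices with $r_k=M$ contribute at most $M^4p_{\max}/t$ to (4). This is at most $\lambda/M^3$, because $t^3\ge M^{15}\rho$. The other indices have $p_kr_k^2=\lambda$ and $Mr_k\le t/M^3$, so they also contribute at most $\lambda/M^3$. This proves (4).

For each $k$ that has a center within $r_k$ of $B_k$, keep one such center. Let $I$ be the set of the other indices. Let $\theta'$ consist of the kept centers and the matrices $B_k$, $k\in I$. Then $\theta'$ is matched, and exactly $|I|$ centers have been discarded.

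Let $I_0$ and $I_1$ be the sets of $k\in I$ whose balls contain no center and exactly one center, respectively. Suppose $n_2$ balls contain several centers. The centers that are not the sole occupant of a ball number $|I_0|+n_2$, and they number at least $2n_2$. Hence there are at most $2|I_0|$ of them, and
$$|I|\le|I_1|+2|I_0|.$$
Under (b), $I_0$ is empty. Under (a), $p_kr_k^2=\lambda$ for every $k$.

*Cost of the deletions.* Pass from $\theta\cup\theta'$ to $\theta'$ and apply the deletion rule. By (4), a discarded center costs at most $C\lambda/M^3$ on the components whose balls do not contain it. If it is the sole occupant of $\mathcal B_k$, then $k\in I_1$ and $B_k$ is retained, so it costs at most $Cp_k$ on component $k$. If it shares a ball, which happens only under (a), it costs at most $C\lambda$ on that component. Thus
$$R(\theta')-R(\theta\cup\theta')\le\frac{C|I|\lambda}{M^3}+C\sum_{k\in I_1}p_k+C|I_0|\lambda. \tag{5}$$

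*Gain from the insertions.* Apply (3) with $r=r_k/\sqrt M$ for $k\in I_1$, and with $r=\sqrt M\,r_k$ for $k\in I_0$. In the sum in (3), a center in $\mathcal B_k$ contributes at most $6/\sqrt M$. The kept centers contribute at most $M^{-3}$, by Lemma A.2. For the remaining centers, sum first over $k$ and use (4). This gives
$$R(\theta)-R(\theta\cup\theta')\ge\sum_{k\in I_1}\frac{p_kr_k^2}{2M}+\frac{M\lambda|I_0|}2-\frac{C|I|\lambda}{M^2}. \tag{6}$$

Since $p_kr_k^2\ge\max\{\lambda,M^2p_k\}$, for large $M$ the right side of (6) exceeds that of (5) unless $I_0=I_1=\emptyset$. Optimality of $\theta$ therefore forces $I=\emptyset$. □

### A.2 PROOF OF LEMMA 3.1

The true parameter has risk at most $q$. Let $\theta$ be any fit with $R(\theta)\le q$. The negative part of $\min_j\ell(\theta_j-B_k)$ is at most $|\epsilon|^2$. Since $\mathbb Ee^{-\ell(\Gamma)/2}=1$, Jensen's inequality also bounds its mean by $2\log(K+1)$. By (2), the left side of (3) is therefore at most $\Lambda=\min\{q,2\log(K+1)\}$.

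Put $F=\min_j\|\theta_j-B_k\|$ and $r=F/(12CK)$, with $C$ as in (3). Either $r<1$, or (3) gives $p_kr^2/2\le\Lambda$. This proves the bound.

For existence, take a minimizing sequence with risk at most $q$. Along a subsequence, each center either converges or tends to infinity. By the bound just proved, at least one converges. By the deletion rule, removing the divergent centers costs $o(1)$. The limits of the others, repeated if necessary, form a minimizer. □

### A.3 PROOF OF THEOREMS 3.2 AND 3.3

Part (i) of both theorems follows from Lemma A.3(a).

For part (ii) of Theorem 3.2, take $\kappa=24K$, $p=K$, $q=1$ and absolute constants. For Theorem 3.3, take $\kappa=C_{p,q}K^{1-1/d}$ and let constants depend on $p,q$. In each setting, it suffices to find a $D$-separated mixture with $D\ge c\kappa\sqrt\rho$ and no matched global minimizer. We first construct a mixture in which one center is cheap to delete.

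**Lemma A.4.** *In either setting, suppose $t\ge M^5\rho^{1/3}$ and $p_1=p_{\min}$. There is a $D$-separated mixture for which deleting $\theta_1$ from any best matched fit raises the risk by at most $Cp_{\min}t^2$.*

*Proof.* We take $B_1=0$ and arrange that
$$\mathbb E\min_{k\ge2}|X(B_k+\Delta_k)|^2\le Ct^2\quad\text{whenever all }\|\Delta_k\|\le t. \tag{7}$$
By Lemma A.3, deletion then costs at most $p_{\min}(q+Ct^2)$ on component 1. By (4), it costs at most $C\lambda$ on the others.

*First setting.* Take $B_k=De_k$ for $k\ge2$, and let $k^*$ minimize $|x_k|$ over $k\ge2$. Since $P(|x_k|>y)\le e^{-cy}$, we have $\mathbb Ex_{k^*}^2\le C/K^2$. Symmetry gives $\mathbb E[x_i^2;k^*=k]\le3/K$ for all $i,k$. The signs of the coordinates are independent of their magnitudes, so
$$\mathbb E(X\Delta_{k^*})^2=\sum_{k,i}\Delta_{ki}^2\,\mathbb E[x_i^2;k^*=k]\le3t^2.$$
This proves (7).

*Second setting.* We use hard-core thinning in the manner of Matérn (1960). Let $\mu$ be the law of $Luv$, where $L=C_0DK^{1/d}$. Here $u$ is a uniform unit column vector and $v$ is an independent uniform row vector in $\{1\le|v|\le2\}$.

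If two such matrices are within $D$, their factors $(u,v)$ are within $CD/L$, up to a common sign. So for large $C_0$, each radius-$D$ ball centered in the support has $\mu$-measure at most $(CD/L)^d\le1/(4K)$. Draw $K-1$ independent matrices from $\mu$. Keep each one that is at distance at least $D$ from all earlier draws.

Fix $x\ne0$ and $0<y\le1$, and let $H=\{|xu|\le y|x|\}$. Since $p\ge2$, we have $\mu(H)\ge cy$. Let $Z_k$ be the fraction of $\mu(H)$ within distance $D$ of the $k$th draw. The $Z_k$ are independent, and $\mathbb EZ_k\le1/(4K)$ by Fubini's theorem. Also $Z_k\le\zeta:=CK^{-q/d}$, because $H$ constrains only $u$ while the ball constrains $v$. Chernoff's bound gives
$$P\Big(\sum_kZ_k>\tfrac12\Big)\le\exp\Big\{\frac{e-1}{4\zeta}-\frac1{2\zeta}\Big\}\le e^{-cK^{q/d}}.$$

While the partial sum is at most $1/2$, the next draw lies in $H$ and is kept with conditional probability at least $\mu(H)/2$. Taking expectations over the draws,
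$$\mathbb E\min_{\Gamma\text{ kept}}|x\Gamma|^2\le4L^2|x|^2\int_0^12y\big(e^{-cKy}+e^{-cK^{q/d}}\big)dy\le Ct^2|x|^2.$$
Averaging over $x$, some realization has $\mathbb E_X\min_{\Gamma\text{ kept}}|X\Gamma|^2\le Ct^2$. Use its kept matrices as components, and place any remaining components far from all the others. The mixture is $D$-separated, and (7) follows from $|X\Delta_k|\le t|X|$. □

We now distinguish four cases. In each, $a$ denotes a sufficiently small constant.

**Case 1: $\rho\ge\rho_0$, for a large constant $\rho_0$.** Order the weights so that $p_1=p_{\min}$ and $p_K=p_{\max}$. Apply Lemma A.4 with $t=a\sqrt\rho$, which is allowed once $\rho_0\ge(M^5/a)^6$. In a best matched fit, deleting $\theta_1$ costs at most $Ca^2p_{\max}$. Also $\Delta=\theta_K-B_K$ has norm at most $r_K=M$.

Add the center $\theta_K+E_{11}$. The event
$$x_1\in[1,2],\qquad|X\Delta|\le4M,\qquad\epsilon_1\ge4M+2$$
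has probability at least a constant $c$. On this event and component $K$, the new center improves on the squared residual of $\theta_K$ by at least $4x_1-x_1^2\ge3$. Another old center beats $\theta_K$ with probability at most $CM/t$, by Lemmas A.1 and A.2. So the gain is at least $cp_{\max}$ when $t$ is large. Choosing $a$ small and then $\rho_0$ large makes the gain exceed the cost.

In Cases 2 and 3, we divide the components into groups and translate the groups far apart. By the deletion rule, the best matched risk tends to the sum of the best matched risks of the groups, computed with unnormalized weights. Conversely, fits for the groups combine into a fit whose risk is at most the sum of their risks. It is therefore enough to lower this sum strictly, using $K$ centers in total.

**Case 2: $\rho<\rho_0$, $q=1$, and $K$ large.** Put $m=\lfloor K/3\rfloor$ and $D=aK^{1-1/p}$. In both settings, $D\ge c\kappa\sqrt\rho$. By a volume comparison, the ball of radius $aK$ about 0 contains $K$ points that are $D$-separated. Place the $2m$ lightest components at such points, as one group. Make each other component a group by itself.

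A singleton has matched risk at least its weight. With the two centers $B_k\pm(2/\pi)e_1$, its risk per unit weight is
$$\mathbb E\big(|\epsilon|-\tfrac2\pi|x_1|\big)^2=1-4/\pi^2. \tag{8}$$
Giving two centers to each of the $m$ heaviest components saves at least $4m/(\pi^2K)\ge1/15$. This leaves $m$ centers for the large group, and we show that they can achieve risk below $1/15$.

Put $\tau=1+aK$, $n=\min\{p,3\}$ and $m'=\lfloor m/3\rfloor$. Use the centers $\tau\tan(j\pi/m')e_i$, for $i\le n$ and integers $|j|<m'/2$. Let $\gamma=\tau\max_{i\le n}|x_i|$. Rounding $\arctan(Y/\gamma)$ toward zero shows that the smallest absolute residual is at most $\min\{|Y|,C(\gamma+Y^2/\gamma)/m\}$. Considering separately $|\epsilon|\le|XB_k|$ and its complement, this is at most
$$\frac Cm\Big(\gamma+\frac{(XB_k)^2}\gamma\Big)+\min\Big\{2|\epsilon|,\frac{C\epsilon^2}{m|x_1|}\Big\}.$$

The second term tends to zero in $L^2$ by dominated convergence. For the first term, the first $n$ coordinates contribute at most $\sqrt3\gamma$ to $|XB_k|$. The contribution of the other coordinates is independent of $\gamma$ and has fourth moment at most $3\tau^4$. It vanishes unless $n=3$, in which case $\mathbb E\gamma^{-2}\le C/\tau^2$. The group's risk is therefore at most $C\tau^2/m^2+o(1)\le Ca^2+o(1)$, as required.

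**Case 3: $\rho<\rho_0$, $q\ge2$, and $K$ large.** This case arises only in Theorem 3.3, and $d\ge3$. Put $D=a\kappa(K)$. The constants below do not depend on $a$, and limits are taken as $K\to\infty$ with $a$ fixed.

Let $K_1$ be the largest integer with $D/\kappa(K_1)\ge M^5\rho_0^{1/3}$. Then $2\le K_1\le K/2$ and $D/\kappa(K_1)\le2M^5\rho_0^{1/3}$. The first group is the mixture of Lemma A.4 on $K_1$ components. It can give up a center at cost at most $C_1p_{\min}$, with $C_1\ge1$.

Put $N=\lfloor(K/2)^{1/d}\rfloor$. The second group consists of the $N^d$ matrices
$$Duv,\qquad u=(1,z/N)^\top,\quad z\in\{1,\dots,N\}^{p-1},\quad v\in\{N+1,\dots,2N\}^q.$$
They are $D$-separated, and $DN\asymp aK$. All remaining components are singletons. We show that one extra center improves any matched fit of the second group by more than $C_1p_{\min}$.

First, for fixed $r$ and uniformly over $k$ and over matched fits of this group,
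$$\sum_{j\ne k}h_r(\theta_j-B_k)\to0. \tag{9}$$
The indices with $s_2(B_j-B_k)\ge D$ contribute at most $CKr^2/D^2\to0$. For any other index, with parameters $(z',v')$, the leading $2\times2$ minor of $(B_j-B_k)/D$ is at most $CN$ in absolute value. That is,
$$|z_1-z_1'|\,|v_1v_2'-v_2v_1'|\le CN^2.$$
So either $|z_1-z_1'|\le\sqrt N$, or $v_2'$ is confined to $O(\sqrt N)$ values given $v_1'$. There are $o(K)$ such indices, and Lemma A.2 bounds their contribution by $o(1)$. This proves (9).

Take $r^2=4C_1$. By (3) and (9), there is a constant $b$ such that, if some $\|\theta_k-B_k\|>b$, adding $B_k$ gains at least $2C_1p_{\min}$.

Otherwise, add the zero matrix. Put $\eta=(b+2)/(DN)$. For a component with factor $u$, consider the event
$$|X|\le1,\qquad\eta\le Xu\le2\eta,\qquad|Xu'|\ge\eta\ \text{ for every factor }u'.$$
For $u'\ne u$, the joint density of $(Xu,Xu')$ is at most $N$. The event therefore has probability at least $c\eta-CN^p\eta^2$. This is at least $c\eta/2$ for large $K$, since $p<d$.

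On this event, every old prediction has norm at least 2, while the component's true mean has norm at most $C$. With conditional probability at least $c$ we then have $|Y|\le1/2$, and the new center gains at least 2. The total gain is at least $cp_{\min}N^d\eta\ge c'p_{\min}/a$. For small $a$, this exceeds $C_1p_{\min}$.

**Case 4: $\rho<\rho_0$ and $K$ bounded.** Take $B_k=kDE_{11}$. By Minkowski's inequality, a matched fit has $\sqrt R\ge\sqrt q-K^2D$. By (8), the centers $\pm(2/\pi)E_{11}$ have $\sqrt R\le\sqrt{q-4/\pi^2}+KD$. A sufficiently small constant $D$ completes the proof. □

### A.4 PROOF OF THEOREM 3.4

Take $\kappa=24K$. We prove the bounds for any best matched fit with $t\ge M^5\rho^{1/3}$. By Lemma A.3(a), this includes the global minimizers in the theorem. Put
$$\Delta_k=\theta_k-B_k,\qquad b_k=\max\{1,\|\Delta_k\|\}\le t/M^4,\qquad Q=\sum_kp_kb_k^3.$$

By the deletion rule, the $k$th term of (2) is at least $p_k(\|\Delta_k\|^2-Cb_k^3/t)$. Replacing $\theta_k$ by $B_k$ makes this term nonpositive and raises the others by at most $CQ/D$. Since $M$ is large, optimality gives $p_kb_k^2\le CQ/D$ whenever $b_k>1$. Hence $Q\le1+K(CQ/D)(t/M^4)\le1+Q/2$. We conclude that
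$$Q\le2,\qquad b_k\le C\max\{1,(p_kD)^{-1/2}\}. \tag{10}$$
This proves the error bound when $p_kD\le1$. With part 1 of Lemma A.1, it also gives $P(\hat U\ne U)\le C\sum_kp_kb_kK/D\le CK/D$.

Now suppose $p_kD>1$, so that $b_k\le C$. By Lemma A.3, $\theta$ is interior to $\prod_k\mathcal B_k$ and is thus a local minimizer. Its centers are distinct, so ties have probability zero and we may differentiate under the expectation. Write $\mathbb E_j$ for expectation given $U=j$. The derivative in $\theta_k$ along $W$ vanishes, which gives
$$p_k\langle\Delta_k,W\rangle=\sum_{j\ne k}\Big(p_j\mathbb E_j[\langle XW,Y-X\theta_k\rangle;\hat U=k]-p_k\mathbb E_k[\langle XW,Y-X\theta_k\rangle;\hat U=j]\Big). \tag{11}$$
By part 3 of Lemma A.1,
$$p_k\|\Delta_k\|\le\frac CD\Big(\sum_jp_jb_j^2+Kp_kb_k^2\Big)\le\frac CD(1+Kp_k).$$
This is the required bound. The final assertion follows from $K/D\le\min\{1,1/(p_{\min}D)\}$. □

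### A.5 PROOF OF THEOREM 3.5

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Part (i).** Let $p_1=p_{\min}$ and $\xi=1/(p_1D)$. For $s>0$, consider the $D$-separated mixture
$$XB_1=(0,sx_1),\qquad XB_j=(Dx_j,0)\quad(j\ge2).$$
Suppose no constants $A,c$ work. Then there is a sequence of values of $K$, weights and $D$, with $D/(K\sqrt\rho)\to\infty$, along which the following holds. For any choices of $s$, some global minimizers satisfy
$$\delta:=\max_k\|\Delta_k\|=o(\psi(\xi)).$$
Passing to a subsequence, either $\xi$ is bounded or $\xi\to\infty$.

*Bounded $\xi$.* Here $\delta\to0$. Fix a constant $s$, chosen below, and use (11) with $k=1$ and $XW=(0,x_1)$. We compute the limits of its two expectations. The computation is valid along any choice of $j\ge2$, hence uniformly in $j$.

The first coordinate of $X(\theta_1-\theta_j)$ is $Xg$, where $g=-De_j+o(1)$. Its density is at most $1/D$, and at each fixed $z$ it equals $(\varphi(0)+o(1))/D$. Given $Xg=z$, the vector $X$ has mean $zg^\top/|g|^2$, and its covariance is the projection onto $g^\perp$. Under this conditioning:

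- $X\Delta_1$ and $X\Delta_j$ tend to zero.
- $(x_1,X(\theta_1-\theta_j))$ converges in law to $(Z,w)$, where $w=(z,sZ)$ and $Z$ is standard normal and independent of $\epsilon$.
- On components 1 and $j$, the first residual coordinate of any third center has standard deviation at least $D/2$. Since $K/D\to0$, the probability that a third center wins tends to zero.

Either event in (11) forces $|z|\le2|\epsilon-X\Delta|$, where $\Delta$ is $\Delta_1$ or $\Delta_j$. Conditionally, $\epsilon-X\Delta$ is Gaussian, with mean of norm at most $|z|/4$ and covariance at most $2I_2$. The conditional second moments of the integrands grow at most polynomially in $z$. Their conditional expectations are therefore dominated by $Ce^{-cz^2}$, and we may pass to the limit in the integral over $z$.

With $v=|w|$, Gaussian integration gives
$$\mathbb E_\epsilon[\epsilon-w;\,|\epsilon-w|<|\epsilon|]=\frac wv\varphi(v/2)-w\Phi(-v/2),\qquad \mathbb E_\epsilon[\epsilon;\,|\epsilon+w|<|\epsilon|]=-\frac wv\varphi(v/2).$$
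Define the finite quantities
$$\alpha=s\int_{\mathbb R}\mathbb E\frac{Z^2\varphi(v/2)}v\,dz,\qquad\beta=s\int_{\mathbb R}\mathbb E\big[Z^2\Phi(-v/2)\big]dz.$$
Since $(K-1)p_1\le1$, equation (11) becomes
$$Dp_1\langle\Delta_1,W\rangle=\varphi(0)\big\{(1-p_1)(\alpha-\beta)+(K-1)p_1\alpha\big\}+o(1).$$
As $s\downarrow0$, the ratio $\beta/s$ stays bounded, while $\alpha/s\to\infty$ by Fatou's lemma. Fix $s$ with $\alpha>\beta$. The right side is then bounded away from zero. The left side is at most $\delta/\xi\to0$, a contradiction.

*Unbounded $\xi$.* Take $s=\eta\sqrt\xi$ for a small constant $\eta$, so that $\max_jb_j=o(s)$. We replace $\theta_1$ by zero.

For $j\ge2$, the two singular values of $\theta_1-B_j$ have product at least $Ds/4$. By the deletion rule and (10), deleting $\theta_1$ costs at most
$$C\sum_{j\ge2}\frac{p_jb_j^4}{Ds}=o(1/D)$$
on these components. The first term of (2) was at least $-2p_1$, and after the replacement it is at most $p_1s^2$. It rises by at most $(\eta^2+o(1))/D$.

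The indices $j\ge2$ with $p_j\ge1/(4K)$ have total weight at least $1/4$. For them, Theorem 3.4 gives $\|\Delta_j\|\le CK/D\to0$. On such a component, condition on $Dx_j=z\in[1,2]$, where the density is at least $c/D$. The residual of $\theta_j$ tends to $\epsilon$, and that of the zero center is $\epsilon+(z,0)$. As above, the remaining centers win with probability tending to zero.

By Fatou's lemma, adding the zero center gains at least
$$\frac cD\int_1^2\mathbb E\big(|\epsilon|^2-|\epsilon+(z,0)|^2\big)_+dz-o(1/D)\ge\frac{c'}D.$$
The constant $c'$ does not depend on $\eta$. For $\eta^2<c'$, the replacement lowers the risk, a contradiction.

**Part (ii).** Take $p=K$, $q=1$ and $B_k=De_k$. With equal weights, the Bayes rule selects the nearest true prediction. Condition on $U=k$ and on a value of $x_k$ in $[-1,1]$. Each other prediction lies within 1 of $Dx_k$ with probability at least $c/D$, independently. Since $D\ge K$, at least one does so with probability at least $c'K/D$. The noise then crosses the midpoint of the two predictions with probability at least $\Phi(-1/2)$. □

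### A.6 PROOF OF COROLLARY 3.6

Use Case 1 of Section A.3 in the setting of Theorem 3.2. There, $D\asymp K\sqrt\rho$ and $t\ge M^5\rho^{1/3}$. By Lemma A.3(b), a best matched fit is an interior point of $\prod_k\mathcal B_k$, and hence a local minimizer of $R$. Section A.4 bounds its error by $C\psi(1/(p_{\min}D))$. Since $1/p_{\min}\le K\rho$, this is at most $C\rho^{1/4}$. By Case 1, every global minimizer has error greater than $D/4$. □
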